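# On the Limits of Matrix and Message-Passing Bounds of Spread in Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The UBLF algorithm of Zhou, Zhang, Zang and Guo saves Monte-Carlo simulations by bounding the influence spread with a matrix series. Spectral and message-passing bounds have followed. We ask how accurate any such formula can be on directed networks with $N$ nodes. The *order* $r$ of a formula is the number of node indices it uses at once, and the bounds just mentioned have order at most 3. Suppose that the incoming weights of each node sum to at most a fixed $\lambda\in(0,1)$. For large $r$ and $N$, we prove that the best worst-case gap at order $r$ is $N^{2^{-\Theta(r)}}$ up to a constant factor, under both the Independent Cascade (IC) and Linear Threshold (LT) models. Hence order $\Theta(\log\log N)$ is necessary and sufficient for a constant gap. If the incoming and outgoing sums may reach a fixed $\lambda>1$, then under IC every upper bound of fixed order overestimates every node of some network by a factor $\Omega(N)$. On that network UBLF prunes nothing at its initial step. The results need no complexity assumption.

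**Index Terms**—Influence maximization, spread bounds, lazy greedy algorithms, Weisfeiler–Leman hierarchy.

## 1 Introduction

Influence maximization asks for $k$ seed nodes whose expected cascade, called the spread, is as large as possible [2]. The greedy algorithm estimates spreads by Monte-Carlo (MC) simulation. Its lazy version CELF [3] skips many of these estimates, but still makes one for each of the $N$ nodes before choosing the first seed.

Zhou et al. [1] reduce this cost with the bound

$$\sigma(S)\le U(S):=\sum_{j=0}^{N-|S|}\mathbf 1_S^{\top}P^j\mathbf 1, \tag{1}$$

where $P$ is the weight matrix. The infinite series converges if all row sums or all column sums of $P$ are below 1. Their UBLF algorithm simulates a node only when its bound is competitive. They argue that (1) is close to the spread on large networks with small weights, and they leave lower bounds on the spread as an open problem.

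Later upper bounds use eigenvalues [4] or nonbacktracking messages [5]. One could continue by correcting for triangles, then for overlapping pairs of paths, and so on. This raises the question: *does any such refinement give a bound that is always close to the spread?*

We answer it for all formulas that use $r$ node indices at a time, whatever their length and whatever scalar functions they apply. We make three **contributions**.

1. **A polynomial gap under the column condition of [1].** Under IC and LT, every upper or lower bound of order $r$ errs by a factor at least $\frac13N^{2^{-O(r)}}$ on some network of each large size $N$. The network has in-degree at most 8 and equal weights below any prescribed constant (Theorem 1).
2. **A linear gap just outside the condition.** Fix $\lambda>1$ and allow row and column sums up to $\lambda$. Under IC, two networks can agree on all formulas of order $r$, although every node has spread at most $2^{O(r)}$ in one and at least $N/2^{O(r)}$ in the other (Theorem 2). So no bound of order $o(\log N)$ saves UBLF any initial MC call in the worst case.
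3. **A matching family of bounds.** For column sums at most a fixed $\lambda<1$ and all large $r$, we construct a bound of order $r$ with gap at most $(1+1/N)N^{2^{-\Omega(r)}}$, under both models (Theorem 3).

Section 2 defines the order of a bound. Sections 3 and 4 construct the hard networks, and Section 5 gives the matching bounds. Section 6 discusses earlier work and Section 7 concludes. Table 1 lists the main notation.

**TABLE 1. Main notation**

| Symbol | Meaning |
|---|---|
| $G$, $N$, $P$ | network, its number of nodes, its weight matrix |
| $\sigma_G(S)$ | spread of $S$ in $G$; $\sigma_G(v)$ for a single seed |
| $T_x$ | random set of live parents of $x$ |
| $\equiv_r$ | agreement on all closed $r$-index expressions |
| $H$, $n$, $m$ | base graph, its numbers of vertices and edges |
| $X^+$, $X^-$ | gadgets with transmission probabilities $\alpha>\beta$ |

## 2 Preliminaries

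A network is a loopless directed graph with weights $P(u,v)\in[0,1]$, where $P(u,v)=0$ for missing arcs. Column sums of $P$ are incoming weights and row sums are outgoing weights.

We use the live-arc form of both models [2]. Each node $x$ independently draws a set $T_x$, and the arcs from $T_x$ to $x$ are *live*.

- Under IC, $T_x$ contains each $u$ independently with probability $P(u,x)$.
- Under LT, which requires column sums at most 1, $T_x=\{u\}$ with probability $P(u,x)$, and otherwise $T_x=\varnothing$.

The spread $\sigma_G(S)$ is the expected number of nodes reachable from $S$ by live paths, including $S$ itself.

**Definition 1.** The *$r$-index expressions* use indices $x_1,\dots,x_r$ ranging over the nodes. They are built from the atoms $P(x_i,x_j)$, $[x_i=x_j]$ and $[x_i\in S]$ by two operations:

- applying an arbitrary real function to finitely many expressions;
- summing an expression over one index.

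Indices may be reused. We write $(G,S)\equiv_r(G',S')$ if every such expression with no free index has the same value on both pairs. A function $B(G,S)$, defined on some class of networks, has *order $r$* if it takes equal values on $\equiv_r$-equivalent pairs.

This is the tensor language of Geerts and Reutter [7], written for weighted directed graphs. Products over an index are available through logarithms and counts of zero and negative factors. Limits preserve order. In particular:

- Bound (1) has order 2, through the recursion $b_{j+1}(x_1)=1+\sum_{x_2}P(x_1,x_2)b_j(x_2)$.
- Matrix products and traces need three indices, and traces of powers determine eigenvalues. So the spectral bound of [4] has order 3.
- The nonbacktracking upper bound NB-UB of [5] passes messages indexed by pairs of nodes and has order 3.

Many graph neural network architectures also have fixed order [7]. Random simulation is not covered. Neither are procedures that depend on an arbitrary numbering of the nodes.

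The *gap* of an upper bound $B$ is the largest value of $B/\sigma$ over the networks under consideration and their nonempty seed sets. For a lower bound we use $\sigma/B$. If two $\equiv_r$-equivalent pairs have spreads in ratio $D$, then every upper or lower bound of order $r$ that is valid on both has gap at least $D$.

If all row sums are at most $\lambda<1$, then

$$|S|\le\sigma(S)\le U(S)\le |S|/(1-\lambda). \tag{2}$$

So in that case (1) already has a constant gap. Column sums behave very differently.

## 3 Analysis of the Gap under the Column Condition

We first build two gadgets that transmit with different probabilities, yet cannot be told apart by $r$-index expressions. Throughout Sections 3 and 4, $r\ge2$ and $0<\varepsilon\le1/16$.

### 3.1 Preparations

**The base graph.** There is $h>0$ such that, for all large $n$, some simple 4-regular graph on $n$ vertices has at least $h|W|$ edges leaving every vertex set $W$ with $|W|\le n/2$ [11]. Take such a graph with $n=O(r)$ and $n>\max\{2,16/h\}\cdot(r+2)$.

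Deleting at most $r+2$ vertices leaves a component with more than $n/2$ vertices. Otherwise some union $W$ of components would have $n/4\le|W|\le n/2$, which would give $hn/4\le4(r+2)$.

Delete one edge $u_0v_0$ and call the result $H$. It has an Euler trail from $v_0$ to $u_0$, along which we orient its $m$ edges. Components of $H$ are always taken without regard to orientation. For every set $Q$ of at most $r+1$ vertices, $H-Q$ has a unique *large component*, with more than $n/2$ vertices. This follows by deleting $u_0$ as well.

**The gadgets.** We use a directed form of the Cai–Fürer–Immerman construction [8], [9]. Let $E(v)$ be the set of edges at $v$. For $c\in\mathbb F_2^{V(H)}$, the digraph $X(c)$ has terminals $s,t$ and, for each vertex $v$, a *fiber* of interior nodes

$$\Big\{(v,a):\ a\in\mathbb F_2^{E(v)},\ \sum_{e\in E(v)}a_e=c_v\Big\}.$$

For each oriented edge $e=(u,v)$, there is an arc $(u,a)\to(v,a')$ whenever $a_e=a'_e$. We say that this arc lies *over* $e$. In addition, $s$ points to every node in the fiber of $v_0$, and every node in the fiber of $u_0$ points to $t$.

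The gadget has $g=8n-6$ nodes. All in-degrees and out-degrees are at most 8, and each terminal has degree 4.

For $z\in\mathbb F_2^{E(H)}$, let $\partial z(v)=\sum_{e\in E(v)}z_e$. The map

$$\varphi_z(v,a)=(v,\ a+z|_{E(v)}),$$

which fixes $s$ and $t$, is an isomorphism from $X(c)$ to $X(c+\partial z)$. Since $H$ is connected, $\partial z$ can be any vector with even sum. Fix a vertex $w_0$, and put $X^0=X(0)$ and $X^1=X(\mathbf 1_{w_0})$.

Give every arc weight $p\le1/8$. Let $\rho_b(p)$ be the probability of a live path from $s$ to $t$ in $X^b$.

**Proposition 1.** *Under either model, some $p\in[\varepsilon/2,\varepsilon]$ satisfies*

$$|\rho_0(p)-\rho_1(p)|\ge\eta:=(\varepsilon/11)^{64n}.$$

*Proof.* In both models $\rho_b(p)=\sum_A\mu(A)p^{|A|}$, where $A$ ranges over the arc sets of $X^b$. Under LT, $\mu(A)$ is the indicator that $A$ is a simple $s$–$t$ path. Under IC,

$$\mu(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,[A'\text{ contains an }s\text{–}t\text{ path}].$$

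In both cases $\mu$ is integer-valued and equals 1 on simple $s$–$t$ paths. It vanishes if some arc of $A$ lies on no simple $s$–$t$ path within $A$. Under IC this is because toggling that arc cancels the terms in pairs.

We show that the coefficient of $p^{m+2}$ in $\Delta=\rho_0-\rho_1$ is nonzero.

*Sets that miss an edge of $H$.* Let $e$ be an edge with endpoint $v$, and delete all arcs over $e$. Flipping coordinate $e$ in the fiber of $v$ is then an isomorphism from $X^0$ to $X(\mathbf 1_v)$, and a suitable $\varphi_z$ maps the latter to $X^1$. Both maps preserve the edge over which each arc lies. Hence, for each proper subset $E'$ of $E(H)$, the sets $A$ that use exactly the edges $E'$ contribute equally to $\rho_0$ and $\rho_1$.

*The remaining sets.* Let $A$ use every edge of $H$, with $|A|=m+2$ and $\mu(A)\ne0$. Then $A$ consists of one arc over each edge, one arc out of $s$ and one arc into $t$. So two arcs enter each fiber and two leave it.

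Every interior node touched by $A$ has an incoming and an outgoing arc in $A$. Therefore its in-degree and out-degree are either both 1 or both 2.

Follow $A$ from $s$. Suppose that we reach a first node $y$ of in-degree 2. Every $s$–$t$ path in $A$ begins with the segment just followed, so the other arc into $y$ lies on no simple $s$–$t$ path. This contradicts $\mu(A)\ne0$. Hence we reach $t$ along the only $s$–$t$ path in $A$, and this path is all of $A$. It projects to a directed Euler trail of $H$.

*Counting the paths.* Fix such a trail and count the simple paths above it in $X(c)$. A path determines $z\in\mathbb F_2^{E(H)}$, where $z_e$ is the common $e$-coordinate at the two ends of its arc over $e$.

The two visits of the trail to $v$ split $E(v)$ into nonempty parts $E_1,E_2$. Given $z$, we must choose two distinct nodes in the fiber of $v$, which agree with $z$ on $E_1$ and on $E_2$ respectively. Ignoring distinctness, there are $2^{|E_2|-1}2^{|E_1|-1}=2^{|E(v)|-2}$ choices. Exactly one of them repeats a node if $\partial z(v)=c_v$, and none does otherwise.

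With $K_v=2^{|E(v)|-2}-\frac12$, the number of paths is therefore

$$\sum_z\prod_v\Big(K_v-\tfrac12(-1)^{c_v+\partial z(v)}\Big)=2^m\Big(\prod_vK_v+\big(-\tfrac12\big)^n(-1)^{\sum_vc_v}\Big).$$

To see the equality, expand the product. The sum over $z$ of $\prod_{v\in W}(-1)^{\partial z(v)}$ vanishes unless no edge leaves $W$, that is, unless $W$ is empty or is all of $V(H)$.

Thus each Euler trail contributes the same nonzero amount $2^{m+1}(-\frac12)^n$ to the coefficient. So $\Delta$ is an integer polynomial of some degree $d$ with $1\le d\le64n$.

*Choosing $p$.* The $d$-th finite difference of $\Delta$ with step $\varepsilon/(2d)$ satisfies

$$\Big|\sum_{j=0}^d(-1)^j\binom dj\Delta\Big(\frac\varepsilon2+\frac{j\varepsilon}{2d}\Big)\Big|\ge d!\Big(\frac{\varepsilon}{2d}\Big)^d.$$

At one of these points, $|\Delta|\ge d!\,(\varepsilon/(4d))^d\ge(\varepsilon/11)^d\ge\eta$. □

Fix this $p$. Rename the two gadgets $X^+$ and $X^-$ so that their transmission probabilities $\alpha$ and $\beta$ satisfy

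$$\alpha-\beta\ge\eta. \tag{3}$$

For fixed $\varepsilon$ we have $\eta\ge2^{-O(r)}$.

The next proposition is the standard bijection argument of [8], [10], adapted to networks with many gadget copies. Copies always have disjoint interiors, and no other arcs touch these interiors.

**Proposition 2.** *Let $G'$ arise from $G$ by changing the type of some gadget copies. There is a bijection $v\mapsto v'$ with $(G,\{v\})\equiv_r(G',\{v'\})$ for all $v$. It maps each changed interior to its replacement and fixes all other nodes.*

*Proof.* Treat the seed as an extra index $x_0$. Call two partial assignments of $x_0,\dots,x_r$ in $G$ and $G'$ *matched* if they have the same domain and satisfy the following conditions.

- Indices outside the changed interiors have equal values.
- Each changed interior holds the same indices in both networks. If $Q$ is the set of vertices whose fibers hold them, then some $\varphi_z$ maps their values in $G$ to their values in $G'$, where $\partial z=\mathbf 1_{w_0}+\mathbf 1_w$ for a vertex $w$ in the large component of $H-Q$.

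Such a $\varphi_z$ maps the fiber of each $v\ne w$ in $G$ onto the fiber of $v$ in $G'$. The empty assignments are matched, with $z=0$ and $w=w_0$. Removing an index preserves matching, and matched assignments agree on all atoms.

Suppose that at most $r$ indices are assigned. We construct a bijection $\psi$ such that giving a new index the values $y$ and $\psi(y)$ preserves matching, for every node $y$.

Outside the changed interiors, let $\psi$ be the identity. In a changed copy, for each vertex $v$, choose $w_v$ in the large component of $H-(Q\cup\{v\})$. Choose also an undirected path from $w$ to $w_v$ in $H-Q$, and add its edge indicator to $z$ to obtain $z_v$. Then $\partial z_v=\mathbf 1_{w_0}+\mathbf 1_{w_v}$, and $z_v$ agrees with $z$ on all edges at $Q$. Since $w_v\ne v$, we may take $\psi=\varphi_{z_v}$ on the fiber of $v$.

By induction, every expression has equal values on matched assignments of $x_0$ and its free indices. Atoms and function applications are immediate. For a sum over $x_i$, remove $x_i$ and pair the terms using $\psi$. The bijection $\psi$ of the empty assignments is the one claimed. □

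### 3.2 The polynomial gap

**Theorem 1.** *Fix $\varepsilon\in(0,1/16]$ and either model. There are $C$ and $N_0$, depending only on $\varepsilon$, with the following property. For all $r\ge2$ and $N\ge N_0$, there are $N$-node networks $G^+,G^-$ with a common node $s$ such that:*

1. *all in-degrees are at most 8 and all weights equal one number $p\le\varepsilon$, so that column sums are at most $8\varepsilon$;*
2. *$(G^+,\{s\})\equiv_r(G^-,\{s\})$;*
3. *$\sigma_{G^+}(s)\ge\frac13N^{2^{-Cr}}\sigma_{G^-}(s)$.*

*Proof.* Let $L=\lfloor\ln N/(2\ln(1/\eta))\rfloor$. Starting at $s$, join $L$ copies of $X^\pm$ in series, identifying the terminal $t$ of each copy with the terminal $s$ of the next. If $L=0$, the chain is the single node $s$.

The chain has $N_1\le1+8nL\le1+\ln N$ nodes. Attach the other $N-N_1$ nodes as children of its last node, with weight $p$. Item 1 is clear, and item 2 follows from Proposition 2.

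In both models the last node of the chain is activated with probability $\alpha^L$ or $\beta^L$. Hence

$$\sigma_{G^+}(s)\ge(N-N_1)p\alpha^L,\qquad \sigma_{G^-}(s)\le N_1+(N-N_1)p\beta^L.$$

By (3), $\alpha^L\ge\eta^L\ge N^{-1/2}$ and $\alpha\ge(1+\eta)\beta$. Put $\gamma=\ln(1+\eta)/(2\ln(1/\eta))$, which lies in $[\eta^2/4,1/4]$. For $N\ge N_0(\varepsilon)$,

$$\frac{\sigma_{G^-}(s)}{\sigma_{G^+}(s)}\le\frac{N_1\sqrt N}{(N-N_1)p}+(1+\eta)^{-L}\le N^{-1/4}+2N^{-\gamma}\le3N^{-\gamma}.$$

Finally, $\gamma\ge\eta^2/4\ge2^{-Cr}$ for a suitable $C$. □

Thus, for any fixed cap on the weights, the worst-case ratio between (1) and the spread grows polynomially with $N$. The approximation in Eq. (17) of [1] therefore cannot be read as a uniform multiplicative guarantee, and no correction of fixed order makes it one.

### 3.3 An example

**Example 1.** For bound (1) alone, a simpler gadget works under IC. Take two parallel paths of length two, with all weights $0.4$. Column sums are at most $0.8$. The gadget transmits with probability $0.2944$, whereas (1) counts it as $0.32$.

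Chain $L=\lfloor\ln N/\ln(1/0.2944)\rfloor$ copies and attach the remaining nodes as above. Then $\sigma(s)=O(1)$, but $U(s)=\Omega(N\cdot0.32^L)=\Omega(N^{0.06})$. □

## 4 UBLF beyond the Weight Condition

Once the sums may exceed 1, the small difference (3) can decide whether a large cascade is possible at all.

**Theorem 2.** *Fix $\varepsilon\in(0,1/16]$. There is $C=C(\varepsilon)$ such that, for all $r\ge2$ and $N\ge2^{Cr}$, there are $N$-node networks $G^+,G^-$ with the following properties under IC:*

1. *all weights are at most $\varepsilon$, and all row and column sums are at most $1+4\varepsilon$;*
2. *some bijection $v\mapsto v'$ satisfies $(G^-,\{v\})\equiv_r(G^+,\{v'\})$ for every $v$;*
3. *every node of $G^-$ has spread at most $2^{Cr}$;*
4. *every node of $G^+$ has spread at least $2^{-Cr}N$.*

*Proof.* Take $\nu=\lfloor N/g\rfloor$ disjoint copies of $X^\pm$, called *units*, with terminals $s_i,t_i$. Put

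$$\theta=\frac{\varepsilon\eta}4,\qquad q=\frac1{(\nu-1)\big(1+\varepsilon(\alpha+\beta)/2\big)}.$$

For large $C$ we have $\nu\ge g$ and $q\le\theta/8$.

For all $i\ne j$, add an arc $s_i\to s_j$ of weight $q$ and an arc $t_i\to s_j$ of weight $\varepsilon q$. Fewer than $g$ nodes are left over. Give each of them one arc of weight $\varepsilon$, to a different $s_j$.

Each $s_i$ has row sum at most $1+4\varepsilon$ and column sum at most $1+2\varepsilon$. All other sums are at most $8\varepsilon$. This proves item 1, and Proposition 2 gives item 2. By (3),

$$(\nu-1)q(1+\varepsilon\beta)\le1-\theta,\qquad(\nu-1)q(1+\varepsilon\alpha)\ge1+\theta. \tag{4}$$

Let the seed belong to unit $i$ or point to $s_i$.

*Item 3.* Any other unit that is reached lies at the end of a sequence of distinct units starting at $i$, each of which activates the next. The first step has probability at most $q(1+\varepsilon)$. Each later step has probability at most $q(1+\varepsilon\beta)$, and the steps use disjoint sets of arcs. By (4), the expected number of units reached is at most

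$$1+(1+\varepsilon)\sum_{j\ge0}(1-\theta)^j\le3/\theta.$$

So the spread is at most $1+3g/\theta\le2^{O(r)}$.

*Item 4.* Every interior node has a child over each outgoing edge of its vertex. Following the Euler trail, we see that the seed has a directed path to $t_i$. A shortest such path within the unit is live with probability at least $(\varepsilon/2)^g$. Independently, $t_i$ activates some $s_j$ with probability at least $1-\exp(-\varepsilon/2)\ge\varepsilon/4$.

Condition on these events, and fix such a $j$. Mark units $i$ and $j$ as discovered, and put $j$ in a queue. To process a unit from the queue, reveal its interior and its arcs to undiscovered units. Add the newly activated units to the queue.

While at most $\theta\nu/8$ units are discovered, the number $Y$ of units added in one step has conditional mean

$$\mathbb EY\ge(1-\theta/8)(\nu-1)\,q(1-q)(1+\varepsilon\alpha)\ge1+\theta/2.$$

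Given whether the gadget transmits, $Y$ is binomial with mean at most 2. Hence $\mathbb EY^2\le6$ and $\mathbb E(Y-1)^2\le5$.

Put $a=\theta/10$. Since $\exp(-y)\le1-y+y^2$ for $y\ge-1$,

$$\mathbb E\exp\big(-a(Y-1)\big)\le1-a\theta/2+5a^2=1.$$

So if $Z$ is the queue length, $\exp(-aZ)$ is a supermartingale until the queue empties or more than $\theta\nu/8$ units are discovered. By optional stopping, the queue empties first with probability at most $\exp(-a)\le1-\theta/20$.

Every discovered unit contains an active node. The spread is therefore at least

$$\Big(\frac\varepsilon2\Big)^g\cdot\frac\varepsilon4\cdot\frac\theta{20}\cdot\frac{\theta\nu}8\ge2^{-O(r)}N.\qquad\square$$

Together with (2), this gives a threshold for IC networks whose row and column sums are at most a fixed $\lambda$. For $\lambda<1$, bound (1) has a constant gap. For $\lambda>1$, no bound of fixed order improves the gap of the trivial bound $\sigma\le N$ by more than a constant factor.

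**Corollary 1.** *Let $N>2^{2Cr}$. Initialize UBLF with any upper bound of order $r$ that is valid under IC on the networks of item 1, and let each MC call return the exact spread. On $G^-$, UBLF makes $N$ calls before selecting its first seed, as CELF does.*

*Proof.* By items 2 and 4, every initial bound is at least $2^{-Cr}N>2^{Cr}$. By item 3, every call returns at most $2^{Cr}$. UBLF accepts a node only when its value is at least all other current bounds, so it must first evaluate every node. □

## 5 Discussions on the Gap

Theorem 1 leaves two questions.

1. Can the exponent of the gap really decrease exponentially with the order?
2. Which order gives a constant gap, and what happens for lower bounds on the spread?

Sections 5.1 and 5.2 answer the first question, and Section 5.3 answers the second.

### 5.1 A bound with limited memory

Bound (1) counts backward walks from each node to $S$, with no record of where they have been. We instead search backwards while remembering a bounded number of nodes.

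Fix integers $K$ and $R$. A *state* $(F,M)$ consists of a nonempty set $F$ of at most $K$ nodes and a list $M$ of at most $R$ other nodes. The state is *successful* if $F\cap S\ne\varnothing$, and *open* otherwise. Only open states have offspring, which they produce as follows.

1. **Explore.** Choose $x\in F$ uniformly and draw a fresh copy $T$ of $T_x$. Append $x$ to $M$ to obtain $M'$, and let $F'=(F\cup T)\setminus M'$.
2. **Split.** If $F'=\varnothing$, there is no offspring. If $1\le|F'|\le K$, the only offspring is $(F',M')$. Otherwise the offspring are $(\{y\},M')$ for all $y\in F'$.
3. **Forget.** If $|M'|>R$, delete its oldest entry in each offspring.

Let $b(v)$ be the expected total number of successful states in the process started at $(\{v\},\varnothing)$. Define

$$B_{K,R}(S)=\sum_vb(v).$$

**Proposition 3.** *$B_{K,R}$ has order $2K+R+2$.*

*Proof.* Let $b_\ell(F,M)$ be the expected number of successful states within $\ell$ generations. We show by induction that, for each pair of sizes $|F|,|M|$, it is an expression in the nodes of the state.

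We have $b_0=[F\cap S\ne\varnothing]$. For an open state, $b_{\ell+1}$ is the expected sum of $b_\ell$ over the offspring. For a successful state it is 1.

Given $x$, an unsplit offspring is specified by the set $J=T\setminus(F\cup M)$, which has at most $K$ nodes. Under IC, this set has probability

$$\prod_{u\in J}P(u,x)\prod_{u\notin F\cup M\cup J}\big(1-P(u,x)\big).$$

Under LT, the probability is $P(u,x)$ for $J=\{u\}$ and $1-\sum_{u\notin F\cup M}P(u,x)$ for $J=\varnothing$. We sum over $J$ by summing over tuples of distinct nodes and dividing by $|J|!$.

A split offspring at $y$ occurs with probability $\Pr(y\in F')-\Pr(y\in F',\,|F'|\le K)$, which is expressed in the same way.

This uses $K+R$ indices for the state, $K$ for $J$, one for $y$ and one for $u$. Each occurrence of $b_\ell$ reuses these indices after a permutation of their names. Letting $\ell\to\infty$ completes the proof. □

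### 5.2 The accuracy of the bound

Assume that all column sums are at most $\lambda$, where without loss of generality $1/2\le\lambda<1$. Put

$$\zeta=1/\lambda,\qquad\kappa=\lambda\exp(1-\lambda)<1,\qquad\kappa'=(1+\kappa)/2.$$

In both models,

$$\mathbb E\,\zeta^{|T_x|}\le\exp\big(\lambda(\zeta-1)\big)=\kappa\zeta. \tag{5}$$

Let $f(F,M)$ be the probability of a live path from $S$ to $F$ that avoids $M$. It equals 1 on successful states, and $\sigma(S)=\sum_vf(\{v\},\varnothing)$.

**Lemma 1.** *There is $A=A(\lambda)$ such that the exploration step from any open state satisfies*

$$\mathbb Ef(F',M')=f(F,M), \tag{6}$$

$$\mathbb E\big[\zeta^{|F'|}f(F',M')\big]\le\big(\kappa'\zeta^{|F|}+A\big)f(F,M). \tag{7}$$

*Proof.* Write $f=f(F,M)$. Fix $x\in F$ and condition on $T_x=T$. Take a live path from $S$ to $F$ that avoids $M$, and cut it at its first node in $F$. Either it ends in $F\setminus\{x\}$ and avoids $x$, or it enters $x$ from $T\setminus M'$. Conversely, a live path to $T\setminus M'$ extends to $x$.

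So such a path exists exactly when some live path from $S$ to $F'$ avoids $M'$. Paths that avoid $M'$ do not depend on $T_x$. This proves (6) for each fixed $x$.

For (7), put $g_x(T)=f((F\cup T)\setminus M',M')$. Let $T^*$ have the law of $T$ reweighted by $\zeta^{|T|}$. Obtain $T^\circ$ from $T^*$ by keeping each element independently with probability $1/\zeta$.

Under IC, $T^\circ$ contains each $u$ independently with probability at most $P(u,x)$. Under LT, it has at most one element and equals $\{u\}$ with probability at most $P(u,x)$. Since $g_x$ is monotone, $\mathbb Eg_x(T^\circ)\le\mathbb Eg_x(T)=f$.

If $T^*$ contains a node reachable from $S$ while avoiding $M'$, then $T^\circ$ keeps that node with probability $1/\zeta$. Hence

$$\mathbb Eg_x(T^*)-g_x(\varnothing)\le\zeta\big(\mathbb Eg_x(T^\circ)-g_x(\varnothing)\big)\le\zeta\big(f-g_x(\varnothing)\big).$$

With (5), this gives

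$$\mathbb E\big[\zeta^{|T|}g_x(T)\big]\le\kappa\zeta\Big(f+(\zeta-1)\big(f-g_x(\varnothing)\big)\Big).$$

Now $f-g_x(\varnothing)$ is the probability that live paths from $S$ to $F$ avoiding $M$ exist and that all of them first meet $F$ at $x$. These events are disjoint for different $x$, so $\sum_{x\in F}(f-g_x(\varnothing))\le f$.

Let $j=|F|$. Averaging over $x$ and using $|F'|\le j-1+|T|$, we bound the left side of (7) by

$$\kappa\Big(1+\frac{\zeta-1}j\Big)\zeta^jf.$$

The coefficient of $\zeta^jf$ is at most $\kappa'$ for all but finitely many $j$. A constant $A$ covers the remaining values. □

**Theorem 3.** *Fix $\lambda<1$ and either model. There are $c>0$ and $r_0$, depending only on $\lambda$, such that for every $r\ge r_0$ some $B_{K,R}$ of order $r$ satisfies*

$$\sigma(S)\le B_{K,R}(S)\le(1+1/N)\,N^{2^{-cr}}\sigma(S)$$

*for all nonempty $S$, in all networks with $N\ge2$ nodes and column sums at most $\lambda$.*

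*Proof.* Take $K$ large enough that, for all $j>K$,

$$j\zeta\le\zeta^j\qquad\text{and}\qquad j\le K\zeta^{-K}\zeta^j. \tag{8}$$

Take $R=\lceil C_1K\rceil$, with $C_1=C_1(\lambda)$ so large that $\zeta^K\kappa^R/(1-\kappa)\le\zeta^{-K}$.

Call $\zeta^{|F|}$ the *mass* of a state. By (5) and (8), the expected total mass of the offspring of a state is at most $\kappa$ times its own mass.

Start the process at $(\{v\},\varnothing)$ and define three quantities.

- $a_\ell$ is the expected sum of $f$ over generation $\ell$ and all earlier successful states.
- $\Phi_\ell$ is the expected sum of $\zeta^{|F|}f$ over the open states of generation $\ell$.
- $W_\ell$ is the expected sum, over generation $\ell+1$, of the mass times the increase of $f$ in the forgetting step.

Exploring preserves the expectation of $f$ by (6). Splitting replaces $f(F',M')$ by a sum that lies between $f(F',M')$ and $|F'|f(F',M')$. Forgetting cannot decrease $f$. Thus $a_\ell$ is nondecreasing, and (7) and (8) give

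$$\begin{aligned}a_{\ell+1}&\le a_\ell+K\zeta^{-K}(\kappa'\Phi_\ell+Aa_\ell)+W_\ell,\\ \Phi_{\ell+1}&\le\kappa'\Phi_\ell+Aa_\ell+W_\ell.\end{aligned} \tag{9}$$

*The cost of forgetting.* Consider a state of generation $\ell+1$. Let its ancestors be $(F_i,M_i)$, with explored nodes $y_i$, for $0\le i\le\ell$. Forgetting occurs only if $\ell\ge R$, and it deletes $y_{\ell-R}$. The resulting increase of $f$ is at most the probability of a live path from $S$ to $y_{\ell-R}$.

Cut such a path at its first node in $\{y_0,\dots,y_{\ell-R}\}$, say $y_i$. The cut path ends in $F_i$ and avoids $M_i$. So the increase is at most $\sum_{i\le\ell-R}f(F_i,M_i)$.

The descendants in generation $\ell+1$ of a state in generation $i$ have expected total mass at most $\zeta^K\kappa^{\ell+1-i}$. Therefore

$$W_\ell\le\sum_{i\le\ell-R}\zeta^K\kappa^{\ell+1-i}a_i\le\zeta^{-K}a_\ell.$$

*Solving the recurrences.* Put $A'=\max\{\zeta,(A+1)/(1-\kappa')\}$. The second line of (9) gives $\Phi_\ell\le A'a_\ell$ by induction. The first line then gives

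$$a_{\ell+1}\le(1+\xi)a_\ell,\qquad\xi=(A'K+1)\zeta^{-K}.$$

The expected size of generation $\ell$ is at most $\zeta\kappa^\ell$. Hence, for every $\ell$,

$$a_0-\zeta\kappa^\ell\le b(v)\le(1+\xi)^\ell a_0+\frac{\zeta\kappa^\ell}{1-\kappa}.$$

Letting $\ell\to\infty$ on the left and summing over $v$ gives $B_{K,R}(S)\ge\sigma(S)$.

On the right, choose $\ell\le C_2\ln N$, with $C_2=C_2(\lambda)$, so that the last term is at most $N^{-2}$. Summing over $v$ and using $\sigma(S)\ge1$ gives

$$B_{K,R}(S)\le N^{C_2\xi}\sigma(S)+1/N\le(1+1/N)N^{C_2\xi}\sigma(S).$$

Finally, take $K=\lfloor(r-3)/(C_1+2)\rfloor$. Then $2K+R+2\le r$, and $C_2\xi\le2^{-cr}$ for a suitable $c>0$ and all large $r$. □

### 5.3 The order needed for a constant gap

**Corollary 2.** *Fix $\lambda\in(0,1)$, $D>1$ and either model. Consider $N$-node networks with column sums at most $\lambda$. As $N\to\infty$, the least order of an upper bound with gap at most $D$ is $\Theta(\log\log N)$. The same holds for lower bounds on the spread.*

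*Proof.* Apply Theorem 1 with $\varepsilon=\min\{1/16,\lambda/8\}$. A gap of at most $D$ forces $N^{2^{-Cr}}\le3D$, so $r=\Omega(\log\log N)$.

Conversely, take $r=\lceil(2/c)\log_2\ln N\rceil$ in Theorem 3. The gap is then at most $(1+1/N)\exp(1/\ln N)$, which tends to 1. Dividing the upper bound by this factor gives a lower bound with the same order and the same guarantee. □

## 6 Related Work

**Bounds on the spread.** Besides (1), Lemonnier et al. [4] bound the spread through the spectral radius of a hazard matrix. Khim et al. [6] give upper and lower bounds for LT and triggering models. Abbe et al. [5] give nonbacktracking bounds for IC. Their lower bound depends on a chosen ordering of the nodes, so our theorems do not apply to it. These works analyze particular formulas. We know of no earlier limit on the accuracy of all spread bounds of a given order.

**Expressive power.** Geerts and Reutter [7] relate $r$-index expressions to the $(r-1)$-dimensional Weisfeiler–Leman test. The parity gadgets come from [8], [9], and the bijection method comes from [10]. Counting lifts into such gadgets is central to Roberson's work [12]. Neuen [13] characterizes the subgraph counts that the test determines, which implies that exact counts of long simple paths need unbounded order. Atserias and Dawar [14] prove inapproximability results of this unconditional kind for constraint problems and vertex cover. A recent preprint [15] obtains large differences in edit distance and domination number between equivalent graphs.

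These results do not bound the error in approximating the spread, which under IC is a signed sum of many subgraph counts. Proposition 1 rules out cancellation in that sum, and Theorems 1 and 2 amplify the difference while keeping the weight sums small.

**Other borrowed ideas.** Theorem 2 uses the phase transition of random digraphs, studied by Karp [16]. The bound of Section 5 combines backward search, as in Borgs et al. [17], with the finite-memory idea used to bound self-avoiding walks [18].

## 7 Conclusion

We determined how far formulas in the style of UBLF's bound can be improved on directed networks. For fixed $\lambda$, the worst-case picture is as follows.

| Networks | Model | Best gap at order $r$ |
|---|---|---|
| row sums $\le\lambda<1$ | IC, LT | at most $1/(1-\lambda)$, by bound (1) |
| column sums $\le\lambda<1$ | IC, LT | $N^{2^{-\Theta(r)}}$ up to a constant factor, for large $r$ and $N$ |
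| both sums $\le\lambda$, with $\lambda>1$ | IC | between $N/2^{O(r)}$ and $N$ |

These are worst-case statements, and they do not conflict with the savings that [1] measured on real networks. The exponents in Theorem 1 are very small, and the constants $C$ and $c$ of Theorems 1 and 3 do not match. Two questions remain open: what is the best gap when the sums are bounded by exactly 1, and does polylogarithmic order suffice for a constant gap on all IC networks?
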